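\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,parskip,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bc}{\bm{c}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\sm}{\operatorname{sm}}

\title{Can Many Players Learn a Normal-Form Correlated Equilibrium\\ of a Markov Game from Few Samples?}
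\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlated equilibria of Markov games can be learned without paying for the joint action space, provided that the mediator discloses its advice one step at a time. Aumann's original notion, the normal-form correlated equilibrium (NFCE), is stronger: each player sees her entire policy before she moves. Known sample complexity bounds for NFCE are exponential in the number of players. This paper removes the exponential dependence. In any $m$-player general-sum Markov game with $H$ steps, $S$ states and at most $A$ actions per player, an $\eps$-NFCE can be learned from
\[
\poly(m,S)\cdot (AH/\eps)^{O(\min\{A,\,\log(AH/\eps)\})}
\]
episodes of online play. For each fixed $A$ this is polynomial in all remaining parameters, whereas Nash equilibrium needs $2^{\Omega(m)}$ samples already for $A=2$. The proof has two parts. First, we show that NFCE admits backward induction: arbitrary NFCEs of the continuation games extend to an NFCE of the whole game. Second, we show that few joint actions must be examined to find an approximate extension. The general algorithm is not computationally efficient. When $m\ge\widetilde\Omega(H^2/\eps)$, we give a second algorithm whose sample complexity and running time are polynomial in all parameters.
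\end{abstract}

\section{Introduction}

Multi-agent reinforcement learning is often applied to games with many participants, where there are far too many joint actions to try. \citet{song2022} asked which learning goals remain feasible in this regime. Nash equilibrium does not, since it requires $2^{\Omega(m)}$ samples in one-step games with $m$ players and two actions each \citep{rubinstein2016}. On the positive side, \citet{song2022} and \citet{jin2021} proved that coarse correlated equilibria (CCE) and correlated equilibria (CE) can be learned from a number of episodes governed by the largest individual action set.

The CE in these results is \emph{stepwise}: a player receives a recommendation only when she is about to act on it. In the definition of \citet{aumann1974}, she receives her whole strategy, which in a Markov game is a complete policy. The resulting \emph{normal-form} correlated equilibrium (NFCE) is the appropriate notion when policies are handed out before deployment. It is harder to achieve, because a player who can read her future recommendations can avoid the subgames in which they are unfavorable.

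The complexity of NFCE in sequential games has been studied since \citet{papadimitriou2008} and \citet{vonstengel2008}, and recent work suggests that it resembles that of Nash equilibrium. The best algorithm for Markov games takes the full model as input and runs in time $S(AH/\eps)^{O(m)}$. With many players, the problem is PPAD-hard if recommendations must be independent across states \citep{anagnostides2026a}. The classification of learnable equilibria therefore has a missing case.
\begin{quote}
\textbf{Question}: Does learning an NFCE of a Markov game require exponentially many samples in the number of players?
\end{quote}
The answer is no. We work in the model of \citet{song2022}, with no simulator and no structural assumption on the game. Our results are as follows.
\begin{itemize}[leftmargin=2em]
\item We prove a backward induction theorem for NFCE (Section~\ref{sec:bi}). Any NFCEs of the continuation games can be kept unchanged on the path of play. Only the first joint action and the advice off the path have to be chosen.
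\item We give an algorithm that learns an $\eps$-NFCE from $\poly(m,S,H,1/\eps)$ episodes for every fixed $A$, and from quasi-polynomially many episodes in general (Section~\ref{sec:learn}).
\item For $m\ge\widetilde\Omega(H^2/\eps)$, we give an algorithm that is polynomial in all parameters, in both episodes and time (Section~\ref{sec:many}). Combining the two algorithms yields the bound in the abstract, whose degree in $m$ is an absolute constant.
\end{itemize}
Two questions remain open below this threshold on $m$. We do not obtain an efficient running time, and for unbounded $A$ our sample bound is quasi-polynomial in $AH/\eps$.

\subsection{Related work}

\paragraph{Learning equilibria in Markov games}
\citet{liu2021} learn a Nash equilibrium, and hence an NFCE, from $\widetilde O(H^4S^2\prod_iA_i/\eps^2)$ episodes. V-learning avoids the product for CCE and stepwise CE \citep{song2022,jin2021,mao2023}. Later work obtains Markov output policies and handles function approximation \citep{daskalakis2023,cui2023,wang2023}. None of these multiplayer guarantees for CCE or CE covers a player who sees her policy in advance.

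\paragraph{Normal-form correlation}
The closest work is \citet{anagnostides2026a}. They repair backward induction by requiring each player's conditional payoff in a stage game to be independent of her recommendation, and they show that this requirement is PPAD-hard to meet with many players. We impose no such requirement. The swap regret algorithms of \citet{dagan2024} and \citet{peng2024} apply to large strategy sets but use a number of rounds exponential in $1/\eps$. No polynomial rate is possible against an adversary in extensive-form games \citep{daskalakis2024}. Correlated equilibria with small support are PPAD-hard to compute in polytope games \citep{anagnostides2026b} and in extensive-form games \citep{cheval2026}.

\paragraph{Sources of the techniques}
Answering a profile of deviations with a product of stationary distributions is the duality argument of \citet{hart1989} and \citet{nau1990}. Its use for generating the support of an equilibrium is due to \citet{papadimitriou2008}. We combine it with the Markov chain tree theorem \citep[see][]{anantharam1989}, which \citet{chen2020} used for a different purpose in the analysis of swap regret. Our exploration loop follows the known-states method of \citet{kearns2002}, adapted to games by \citet{daskalakis2023}. Section~\ref{sec:many} uses the players' own moves as a source of public randomness, in the spirit of jointly controlled lotteries \citep{aumann1995}.

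\section{Preliminaries}

\paragraph{Markov games}
A Markov game has $m$ players, $H$ steps, a state set $\cS$ of size $S$, and an initial state $s_1$. Player $i$ has an action set $\cA_i$ with $2\le|\cA_i|\le A$; a player with only one action can be deleted. Write $\cA=\prod_i\cA_i$. Playing $\ba\in\cA$ in state $s$ at step $h$ gives rewards $r_{h,i}(s,\ba)\in[0,1]$ and a next state drawn from $\PP_h(\cdot|s,\ba)$. All players observe the states and the past joint actions. Let $N(\ba)$ be the set of joint actions at Hamming distance at most one from $\ba$, so $|N(\ba)|\le mA$, and let $N(K)=\bigcup_{\ba\in K}N(\ba)$. Logarithms are natural, and $O(\cdot)$ hides absolute constants.

\paragraph{Plans and mediators}
A \emph{plan} $\sigma_i$ from $(h,s)$ is a deterministic history-dependent policy. It consists of a first action and a continuation plan from $(h+1,s')$ for each $\bb\in\cA$ and $s'\in\cS$. Plans from step $H+1$ are empty. For a profile $\sigma$ of plans, $V^\sigma_{h,i}(s)$ is the expected reward of player $i$ from $(h,s)$ onward. A \emph{mediator} $\mu_{h,s}$ is a distribution over such profiles. Define
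\[
V^\dagger_{h,i}(s,\sigma_i)=\max_{\sigma_i'}\E\big[V_{h,i}^{\sigma_i',\sigma_{-i}}(s)\,\big|\,\sigma_i\big],
\qquad
\Gap(\mu_{h,s})=\max_i\E\big[V^\dagger_{h,i}(s,\sigma_i)-V^\sigma_{h,i}(s)\big],
\]
where $\sigma\sim\mu_{h,s}$.

\begin{definition}[$\eps$-approximate NFCE]
A mediator $\mu_{h,s}$ is an $\eps$-NFCE from $(h,s)$ if $\Gap(\mu_{h,s})\le\eps$. An $\eps$-NFCE of the game is one from $(1,s_1)$. It is exact if $\eps=0$.
\end{definition}

An $\eps$-Nash equilibrium gives an $\eps$-NFCE with independent plans. Every $\eps$-NFCE is an $\eps$-CE in the sense of \citet{song2022}, since a stepwise modification is a particular map from plans to plans. Thus $\text{Nash}\subseteq\text{NFCE}\subseteq\text{CE}\subseteq\text{CCE}$.

\paragraph{Learning setting}
The learner controls all players, plays episodes from $s_1$, and observes states and rewards. It must output an $\eps$-NFCE with probability at least $1-p$, where $\eps,p\in(0,1)$.

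As an intermediate model we use \emph{queries}. A query at $(h,s,\bb)$ reveals all rewards $r_{h,i}(s,\bb)$ and the vector $\PP_h(\cdot|s,\bb)$. A mediator is \emph{confined} to a set $\cQ$ of triples if play uses only triples in $\cQ$ whenever at most one player departs from a profile in its support, whatever states occur. In that case the functions $V^\dagger$ are determined by the queries in $\cQ$.

\subsection{The obstacle to backward induction}\label{sec:example}

The following example, with unnormalized payoffs, is from \citet{anagnostides2026a}. Player 1 can stop and receive $5/4$, or enter a coordination game whose two pure equilibria pay her $2$ and $1$. A fair lottery over the two equilibria is a CE worth $3/2$ to her, so ordinary backward induction tells her to enter. However, her plan reveals the outcome of the lottery, and she stops when it is unfavorable. Continuation values are therefore private information, and they cannot be replaced by their means.

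\section{Backward Induction for NFCE}\label{sec:bi}

We first isolate a single step of the game, treating continuation plans as private types.

\paragraph{One-step problems}
A \emph{one-step problem} consists of finite type sets $\Theta_i$, a distribution $\mu$ on $\prod_i\Theta_i$ whose marginals have full support, and values $v_i:\cA\times\Theta_i\to[0,1]$. A \emph{table} $\theta$ assigns a type profile $\theta(\bb)$ to every $\bb\in\cA$. We write
\[
\theta_i=(\theta_i(\bb))_{\bb\in\cA},\qquad
\theta_i^x=(\theta_i(\bb))_{\bb:\,b_i=x},\qquad
v_i(\bb;\theta)=v_i(\bb,\theta_i(\bb)),
\]
and call $\theta_i^x$ a \emph{slice}. Let $\bar\mu$ be the law of a table with independent entries of law $\mu$. The mediator will draw a pair $(\ba,\theta)$ and show player $i$ her action $a_i$ and her slice $\theta_i^{a_i}$.

\begin{definition}[Scheme]
A \emph{scheme} is a law $w$ of $(\ba,\theta)$ with the following properties.
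\begin{enumerate}[label=(S\arabic*),leftmargin=3em]
\item Given $\ba$, the entry $\theta(\ba)$ has law $\mu$.
\item For every $i$ and $y\in\cA_i$, put $\bb=(y,\ba_{-i})$. Given $(\ba,\theta_i)$, the law of $\theta_{-i}(\bb)$ is $\mu(\cdot\,|\,\theta_i(\bb))$.
\end{enumerate}
We write $\cW(K)$ for the set of schemes with $\ba\in K$ almost surely.
\end{definition}

Both conditions are linear in $w$ and apply separately to each value of $\ba$. Hence $\cW(K)$ is a polytope, and reweighting a scheme by a function of $\ba$ gives a scheme.

\paragraph{Deviations}
For a tuple $M=(M_i)_i$ of stochastic matrices on the sets $\cA_i$, let
\[
g(M,\ba,\theta)=\sum_i\sum_{y\in\cA_i}M_i(a_i,y)\big[v_i((y,\ba_{-i});\theta)-v_i(\ba;\theta)\big]\in[-m,m].
\]
A \emph{deviation} $\lambda$ consists of maps $\lambda_{i,x}$ from slices to distributions on $\cA_i$, one for each $i$ and $x\in\cA_i$. Let $\lambda(\theta)$ be the tuple of matrices with rows $\lambda_{i,x}(\theta_i^x)$. The \emph{gain} is the bilinear function
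\[
\Gamma(w,\lambda)=\E_w\,g(\lambda(\theta),\ba,\theta).
\]
A scheme is \emph{$\alpha$-stable} if $\Gamma(w,\lambda)\le\alpha$ for every $\lambda$.

\paragraph{From schemes to mediators}
Suppose mediators $\mu_{h+1,s'}$ are given for all $s'$. The one-step problem at $(h,s)$ has $\mu=\bigotimes_{s'}\mu_{h+1,s'}$, so a type $t$ lists one plan $t[s']$ for each next state. Its values are
\begin{equation}\label{eq:values}
v_i(\bb,t)=\frac1H\Big(r_{h,i}(s,\bb)+\sum_{s'}\PP_h(s'|s,\bb)\,V^\dagger_{h+1,i}(s',t[s'])\Big).
\end{equation}
A scheme \emph{induces} a mediator $\mu_{h,s}$ as follows. Player $i$ first plays $a_i$. After $(\bb,s')$ she follows $\theta_i(\bb)[s']$ if $b_i=a_i$, and a fixed default plan otherwise. Her plan thus contains exactly the information $(a_i,\theta_i^{a_i})$.

\begin{lemma}[Composition]\label{lem:compose}
If $w\in\cW(K)$ is $\alpha$-stable, then the induced mediator satisfies
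\[
\Gap(\mu_{h,s})\le H\alpha+\max_{s'}\Gap(\mu_{h+1,s'}).
\]
If all $\mu_{h+1,s'}$ are confined to $\cQ$, then any $w\in\cW(K)$ induces a mediator confined to $\cQ\cup\{(h,s,\bb):\bb\in N(K)\}$.
\end{lemma}

\begin{theorem}[Backward induction for NFCE]\label{thm:extension}
Every one-step problem has a $0$-stable scheme. Consequently, for any exact NFCEs $(\mu_{h+1,s'})_{s'}$, there is an exact NFCE from $(h,s)$ in which, given the first joint action and the next state $s'$, the continuation plans have law $\mu_{h+1,s'}$.
\end{theorem}

In the example of Section~\ref{sec:example}, the scheme tells player 1 to stop and conditions the unused lottery on its unfavorable outcome.

\paragraph{Overview of techniques}
By the minimax theorem, it suffices to answer each deviation $\lambda$ with a scheme of zero gain. The classical answer draws $a_i$ from the stationary distribution of player $i$'s matrix in $\lambda(\theta)$. This makes $\ba$ informative about $\theta(\ba)$, which destroys the continuation equilibrium. The Markov chain tree theorem supplies a remedy. It expresses the stationary weight of $x$, \emph{before normalization}, without using row $x$ of the matrix. Weighting the table by these unnormalized quantities leaves the entry on the path of play undisturbed. The proofs are in Appendix~\ref{app:bi}.

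\section{Sample-Efficient Learning of NFCE}\label{sec:learn}

Theorem~\ref{thm:extension} uses the values at all joint actions. We now find an $\alpha$-stable scheme when $\mu$ is known and the values must be queried. A query at $\bb$ reveals $v_i(\bb,\cdot)$ for all $i$.

\subsection{Algorithm description}

Algorithm~\ref{alg:scheme} maintains a set $K\subseteq\cA$ and the compact convex set of \emph{surviving} deviations
\[
\cD(K)=\{\lambda:\ \Gamma(w,\lambda)\ge\alpha\ \text{ for all }w\in\cW(K)\}.
\]
This set is determined by the queries on $N(K)$. Once it is empty, the minimax theorem gives an $\alpha$-stable scheme in $\cW(K)$.

For $\alpha\in(0,1]$, the parameters are
\begin{equation}\label{eq:params}
\begin{gathered}
\gamma=\frac{\alpha}{40m},\qquad G=(2A/\gamma)^A,\qquad B_0=(A/\gamma)^{mA},\qquad B=\frac{mAGB_0}{\gamma},\\
J=(mA)^3\log(BG/\gamma),\qquad n_0=\lceil4J/\gamma^2\rceil,\qquad L=\log(4n_0^2),\\
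D=e^{4AL},\qquad n_1=\big\lceil2D^2\gamma^{-2}\log(6B_0G^{mA}/\gamma)\big\rceil .
\end{gathered}
\end{equation}
In particular, $n_0=(mA/\alpha)^{O(1)}$, $L=O(\log(mA/\alpha))$ and $n_1=(mA/\alpha)^{O(A)}$.

For a tuple $M$ of stochastic matrices with positive entries, let $\pi^M=\prod_i\pi_i^M$ be the product of their stationary distributions. Call $M$ \emph{diffuse} if $\max_{\ba}\pi^M(\ba)\le e^{-L}$. For a distribution $z$ on $\cA_i$, let $\sm(z)=(1-\gamma)z+\gamma\,\mathrm{Unif}(\cA_i)$.

The \emph{range} of a deviation at $(i,x)$ is the compact convex set
\[
\Lambda_{i,x}(\lambda)=\big\{\E_{\bar\mu}[f(\theta_i^x)\,\lambda_{i,x}(\theta_i^x)]:\ 0\le f\le B,\ \E_{\bar\mu}f(\theta_i^x)=1\big\}.
\]
It contains the mean $\bar\lambda_{i,x}=\E_{\bar\mu}\lambda_{i,x}(\theta_i^x)$. The algorithm summarizes $\lambda$ by a vector $\psi(\lambda)$, in one of two ways.
\begin{itemize}[leftmargin=2em]
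\item Variant \textsc{Range}, used if $A\le\log(mA/\alpha)$. Here $\psi(\lambda)$ lists $\max_{z\in\Lambda_{i,x}(\lambda)}\langle u,z\rangle$ for all $i$, $x$ and $u\in\{0,\frac1k,\dots,1\}^{\cA_i}$, where $k=\lceil4/\gamma\rceil$.
\item Variant \textsc{Mean}, used otherwise. Here $\psi(\lambda)$ lists the entries of all the means $\bar\lambda_{i,x}$.
\end{itemize}
A product $\prod_{i,x}C_{i,x}$ of sets of distributions is identified with the set of tuples $M$ such that $M_i(x,\cdot)\in C_{i,x}$ for all $i,x$.

\begin{algorithm}[ht]
\caption{\textsc{Stable-Scheme}}\label{alg:scheme}
\begin{algorithmic}[1]
\STATE $K\leftarrow\emptyset$.
\WHILE{$\cD(K)\neq\emptyset$}
\STATE Let $\lambda^0$ minimize $\|\psi(\lambda)\|_2^2$ over $\cD(K)$.
\STATE $C^0\leftarrow\prod_{i,x}\sm(\Lambda_{i,x}(\lambda^0))$ in \textsc{Range}, and $C^0\leftarrow\prod_{i,x}\{\sm(\bar\lambda^0_{i,x})\}$ in \textsc{Mean}.
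\IF{some $M\in C^0$ is diffuse}
\STATE Add $n_0$ independent samples of $\pi^M$ to $K$.\label{line:diffuse}
\ELSIF{the variant is \textsc{Range}}
\STATE Add $n_1$ independent samples of $\nu=\prod_i\nu_i$ to $K$, where $\nu_i(y)\propto\max_{M\in C^0}\pi_i^M(y)$.\label{line:range}
\ELSE
\STATE Add to $K$ the Hamming ball of radius $8L$ around a mode of $\pi^{M^0}$, where $C^0=\{M^0\}$.\label{line:mean}
\ENDIF
\STATE Query all new joint actions in $N(K)$.
\ENDWHILE
\RETURN a minimizer of $\max_\lambda\Gamma(w,\lambda)$ over $w\in\cW(K)$.
\end{algorithmic}
\end{algorithm}

The full learner runs Algorithm~\ref{alg:scheme} at every $(h,s)$, backward in $h$, with $\alpha=\eps/(2H^2)$. It answers queries by sampling at the states it knows how to reach, and it restarts when it learns to reach a new state. Appendix~\ref{app:explore} specifies this outer loop.

\subsection{Overview of techniques}

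\textbf{Eliminating a neighborhood of deviations.} There are far too many slices for a cutting-plane method on $\lambda$ itself. Instead, each round eliminates all deviations whose summary is close to $\psi(\lambda^0)$. These deviations may need different schemes, but one small set of joint actions supports all of those schemes. Convexity then forces the minimum of $\|\psi\|_2^2$ to increase.

\textbf{Steering at diffuse distributions.} A scheme constrains only the entries in $N(\ba)$. The mediator can choose the rest of a player's slice so that her deviation takes approximately any prescribed value in its range. The failure probabilities of this procedure sum to at most $J$ over all joint actions. If the range contains a diffuse tuple $M$, the failures are negligible and a sample from $\pi^M$ suffices.

\textbf{Domination in the remaining case.} If the range contains no diffuse tuple, connectedness forces all its stationary products to stay near one joint action. They then have density at most $D$ with respect to a single distribution $\nu$. One sample from $\nu$ therefore supports reweighted tree schemes for all nearby deviations at once.

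\subsection{Theoretical guarantee}

\begin{theorem}[Query complexity of one step]\label{thm:onestep}
Algorithm~\ref{alg:scheme} almost surely returns an $\alpha$-stable scheme. With probability at least $1-\delta$, its number of queries is at most
\[
(mA/\alpha)^{O(\min\{A,\,\log(mA/\alpha)\})}\log(2/\delta).
\]
\end{theorem}

This bound does not depend on the number of types, which is what allows it to be applied at every step of the induction.

\begin{theorem}[Learning an $\eps$-approximate NFCE]\label{thm:main}
There is an algorithm that, in any general-sum Markov game and with probability at least $1-p$, outputs an $\eps$-NFCE after at most
\[
S^6\,(mAH/\eps)^{O(\min\{A,\,\log(mAH/\eps)\})}\,\log^2(2S/p)
\]
episodes.
\end{theorem}

\paragraph{Discussions}
For binary actions, Theorem~\ref{thm:main} and the lower bound of \citet{rubinstein2016} place the boundary of polynomial learnability between Nash equilibrium and NFCE. To our knowledge, no earlier bound for NFCE was subexponential in both $m$ and $1/\eps$.

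The guarantee is statistical. The learner is centralized, and it solves optimization problems over explicitly represented history-dependent plans. Its recommendations are correlated across histories and depend on observed joint actions. We have not optimized the exponents. The proofs are in Appendix~\ref{app:learn}.

\section{Polynomial-Time Learning with Many Players}\label{sec:many}

When there are sufficiently many players, a simpler construction works. Suppose each player takes a uniformly random action with probability of order $\eps/H^2$. This costs each of them little, but it makes the joint action unpredictable. If the mediator draws its advice independently after each joint action, then what a player learns about her future averages out.

The algorithm runs no-swap-regret dynamics with these perturbations at each $(h,s)$, backward in $h$, and stores the resulting list of joint actions. The mediator draws uniformly from the appropriate list, independently at every history. As before, a player's plan is replaced by a default after her own deviations.

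\begin{theorem}[Learning with many players]\label{thm:many}
There is an absolute constant $c$ such that, if $m\ge cH^2\eps^{-1}\log(AH/\eps)$, an $\eps$-NFCE can be learned with probability at least $1-p$ using $\poly(m,S,A,H,1/\eps,\log(1/p))$ episodes and arithmetic operations. The output is specified by one list of joint actions for each $(h,s)$.
\end{theorem}

The proof is in Appendix~\ref{app:many}. Below this threshold we have $mAH/\eps\le(AH/\eps)^{O(1)}$, so Theorem~\ref{thm:main} gives a bound independent of $m$. The two theorems together give our main result.

\begin{corollary}[Any number of players]\label{cor:main}
In any general-sum Markov game, an $\eps$-NFCE can be learned with probability at least $1-p$ from
\[
\poly(m,S,\log(1/p))\cdot(AH/\eps)^{O(\min\{A,\,\log(AH/\eps)\})}
\]
episodes.
\end{corollary}

\section{Conclusion}

Disclosing complete policies to the players does not make the sample complexity of correlated equilibrium exponential in their number. Continuation equilibria can always be extended by one step, and an approximate extension can be found from few joint actions. It remains open whether the sample complexity is polynomial when $A$ is unbounded, whether a polynomial running time is possible for every $m$, and whether the learning can be decentralized.

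\appendix
\numberwithin{theorem}{section}

\section{Proofs for Section~\ref{sec:bi}}\label{app:bi}

\subsection{Proof of Lemma~\ref{lem:compose}}

Fix a player $i$ and a best response $\sigma_i'$ for each of her recommended plans. The first action $y$ of $\sigma'_i$ is a function of $(a_i,\theta_i^{a_i})$. Condition on $(\ba,\theta_i)$, which fixes $\sigma_i'$ and $\bb=(y,\ba_{-i})$. Every $j\ne i$ has $b_j=a_j$, and so continues from $s'$ with the plan $\theta_j(\bb)[s']$. By (S2) and the product form of $\mu$, these plans have joint law $\mu_{h+1,s'}(\cdot\,|\,\theta_i(\bb)[s'])$. Player $i$ therefore earns at most $V^\dagger_{h+1,i}(s',\theta_i(\bb)[s'])$ from $s'$ onward. By \eqref{eq:values}, for any scheme $w$,
\begin{equation}\label{eq:br}
\E\,V^\dagger_{h,i}(s,\sigma_i)\le H\,\E_w\,v_i((y,\ba_{-i});\theta).
\end{equation}
Apply stability to the deviation in which $i$ switches to $y$ and everyone else obeys. The right side of \eqref{eq:br} is then at most $H\,\E_wv_i(\ba;\theta)+H\alpha$. By (S1), the continuation plans under obedience have law $\mu_{h+1,s'}$ given $(\ba,s')$. Hence
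\[
H\,\E_wv_i(\ba;\theta)\le\E\,V^\sigma_{h,i}(s)+\max_{s'}\Gap(\mu_{h+1,s'}),
\]
which proves the first claim.

If only player $i$ deviates, the first joint action $\bb=(y,\ba_{-i})$ lies in $N(K)$. By (S2), $\theta(\bb)$ lies in the support of $\mu$. The other players thus continue with their parts of a profile in the support of $\mu_{h+1,s'}$. This proves confinement.\qed

\subsection{Proof of Theorem~\ref{thm:extension}}

Let $M$ be a tuple of stochastic matrices with positive entries. For every table $\theta$,
\begin{equation}\label{eq:zero}
\sum_{\ba}\pi^M(\ba)\,g(M,\ba,\theta)=0.
\end{equation}
Indeed, if $\ba\sim\pi^M$ and $y\sim M_i(a_i,\cdot)$, then $(y,\ba_{-i})$ also has law $\pi^M$.

We use the Markov chain tree theorem \citep{anantharam1989} in the following form. For an irreducible stochastic matrix $P$, let $T(x;P)$ be the sum, over all spanning trees directed toward the root $x$, of the product of $P(z,z')$ over the edges $z\to z'$. Then the stationary distribution of $P$ is proportional to $T(\cdot\,;P)$. No edge leaves the root, so $T(x;P)$ does not depend on row $x$.

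\begin{lemma}[Tree scheme]\label{lem:tree}
Let $\lambda$ be a deviation all of whose entries are at least $\varrho>0$. There is a distribution $W\le\varrho^{-mA}\bar\mu$ on tables such that $w(\ba,\theta)=W(\theta)\,\pi^{\lambda(\theta)}(\ba)$ is a scheme.
\end{lemma}

\begin{proof}
Let $T_i(x;\theta_i)$ be the tree weight of $x$ for player $i$'s matrix in $\lambda(\theta)$. It does not depend on the slice $\theta_i^x$. Define
\[
w(\ba,\theta)\ \propto\ \bar\mu(\theta)\prod_jT_j(a_j;\theta_j).
\]
Fix $\ba$. No factor $T_j(a_j;\theta_j)$ depends on $\theta(\ba)$, so (S1) holds. Now let $\bb=(y,\ba_{-i})$. For $j\neq i$, the entry $\theta_j(\bb)$ belongs to the slice $\theta_j^{a_j}$. Hence no factor depends on $\theta_{-i}(\bb)$. Given all other coordinates of the table, $\theta_{-i}(\bb)$ therefore has the same law as under $\bar\mu$, which is $\mu(\cdot\,|\,\theta_i(\bb))$. This proves (S2).

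By the tree theorem, $\ba$ has law $\pi^{\lambda(\theta)}$ given $\theta$. The marginal of $\theta$ is $W(\theta)\propto\bar\mu(\theta)\prod_j\sum_xT_j(x;\theta_j)$. Each tree weight is at most $1$, since it is the probability that independent pointers drawn from the other rows form a tree rooted at $x$. It is at least $\varrho^A$, by considering the star. Thus $W\le\varrho^{-mA}\bar\mu$.
\end{proof}

By Lemma~\ref{lem:tree} and \eqref{eq:zero}, $\min_{w\in\cW(\cA)}\Gamma(w,\lambda)\le0$ for every $\lambda$ with positive entries. Continuity extends this to all $\lambda$. The minimax theorem gives a $0$-stable scheme. The second statement of Theorem~\ref{thm:extension} follows from Lemma~\ref{lem:compose} and (S1).\qed

\section{Proofs for Section~\ref{sec:learn}}\label{app:learn}

\paragraph{Some notation}
Distances between distributions are in $\ell_1$. Partition each simplex $\Delta(\cA_i)$ by a grid of half-open cubes of side $\gamma/A$. This gives at most $G$ convex \emph{cells}, each of diameter at most $\gamma$.

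A \emph{box} is a product $C=\prod_{i,x}C_{i,x}$ of nonempty compact convex sets of distributions with all entries at least $\gamma/A$. It \emph{fits} $\lambda$ if every $C_{i,x}$ is within Hausdorff distance $3\gamma$ of $\Lambda_{i,x}(\lambda)$.

Let $\bar g(M,\ba)=\E_{\bar\mu}\,g(M,\ba,\theta)$. By \eqref{eq:zero}, it has mean zero under $\pi^M$. Changing a row $M_i(a_i,\cdot)$ by $\xi$ in $\ell_1$ changes $g(M,\ba,\theta)$ by at most $\xi$.

\subsection{Steering}

\begin{lemma}[Steering]\label{lem:steer}
Suppose the box $C$ fits $\lambda$, and let $M\in C$. For every distribution $\hat\pi$ on $\cA$, there is a scheme $w$ with $\ba\sim\hat\pi$ and
\[
\Gamma(w,\lambda)\le\sum_{\ba}\hat\pi(\ba)\,\bar g(M,\ba)+6m\gamma+2J\max_{\ba}\hat\pi(\ba).
\]
\end{lemma}

\begin{proof}
For each $(i,x)$, choose a law $R_{i,x}$ on slices, with density at most $B$ relative to their law under $\bar\mu$, under which the mean of $\lambda_{i,x}$ is within $3\gamma$ of $M_i(x,\cdot)$. Such a law exists because $C$ fits $\lambda$. A \emph{class} is the preimage of a cell under $\lambda_{i,x}$. Call a class \emph{large} if its $\bar\mu$-probability is at least $\gamma/(BG)$. The other classes have total $R_{i,x}$-probability at most $\gamma$.

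\emph{Construction.} Draw $\ba\sim\hat\pi$. Given $\ba$, independently draw $\theta'\sim\bar\mu$ and a target slice $\rho_i\sim R_{i,a_i}$ for each $i$. Let $\cE_i$ be the class of $\rho_i$. If $\cE_i$ is large and contains a slice that agrees with $\theta'_i$ on
\[
N(\ba)\cap\{\bb:b_i=a_i\},
\]
replace player $i$'s slice at $a_i$ by the first such slice in a fixed order. Otherwise leave it unchanged, and say that $i$ \emph{fails}. Let $\theta$ be the resulting table.

The tables $\theta$ and $\theta'$ agree on $N(\ba)$, which gives (S1). Given $(\ba,\theta_i',\rho_i)$ and $\bb=(y,\ba_{-i})$, the entry $\theta_{-i}(\bb)=\theta'_{-i}(\bb)$ has law $\mu(\cdot\,|\,\theta_i(\bb))$. Since $\theta_i$ is a function of $(\ba,\theta_i',\rho_i)$, (S2) follows.

\emph{Gain.} In $g(\lambda(\theta),\ba,\theta)$, replace each row $\lambda_{i,a_i}(\theta_i^{a_i})$ by $\lambda_{i,a_i}(\rho_i)$. For player $i$, this costs at most $\gamma$ on success and at most $2$ on failure. The values in $g$ depend only on $\theta'$, which is independent of $\rho_i$ given $\ba$. Therefore
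\[
\Gamma(w,\lambda)\le\sum_{\ba}\hat\pi(\ba)\,\bar g(M,\ba)+4m\gamma+2\sum_i\Pr(i\text{ fails}).
\]

\emph{Failures.} Fix $(i,x)$ and a large class $\cE$. For $\ba$ with $a_i=x$, let $\beta(\ba)$ be the probability that no slice in $\cE$ agrees with $\theta'_i$ on $N(\ba)\cap\{b_i=x\}$. Consider a family of such $\ba$ with pairwise disjoint sets $N(\ba)$. The corresponding events are independent, and none occurs if player $i$'s slice at $x$ in $\theta'$ itself lies in $\cE$. Thus
\[
\frac{\gamma}{BG}\le\prod_{\ba}(1-\beta(\ba)),\qquad\text{so}\qquad\sum_{\ba}\beta(\ba)\le\log(BG/\gamma)
\]
over this family. Each $N(\ba)$ meets at most $(mA)^2$ sets $N(\ba')$, including itself. Greedy coloring therefore splits $\{\ba:a_i=x\}$ into at most $(mA)^2$ such families.

The law of $\cE_i$ depends on $\ba$ only through $a_i$. Averaging over $\cE_i$ and summing over $x$ gives
\[
\Pr(i\text{ fails})\le\gamma+A(mA)^2\log(BG/\gamma)\max_{\ba}\hat\pi(\ba).
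\]
Summing over $i$ and using the definition of $J$ proves the lemma.
\end{proof}

\subsection{Reweighting the tree scheme}

For a box $C$, choose one point of $C_{i,x}$ in each cell that meets it, and call the resulting set $U_{i,x}$. The \emph{net} $U=\prod_{i,x}U_{i,x}$ has at most $G^{mA}$ elements.

\begin{lemma}[Reweighting]\label{lem:reweight}
Let $C$ be a box with net $U$. Suppose $\omega:\cA\to[0,\infty)$ satisfies the following.
\begin{enumerate}[label=(\alph*),leftmargin=2.5em]
\item For all $M\in U$, $\sum_{\ba}\omega(\ba)\pi^M(\ba)\in[\frac12,2]$.
\item With probability at least $1-\gamma/B_0$ over $\theta\sim\bar\mu$, all $M\in U$ satisfy
\[
\sum_{\ba}\omega(\ba)\pi^M(\ba)\,g(M,\ba,\theta)\le m\gamma.
\]
\end{enumerate}
Then, whenever $C$ fits $\lambda$, some $w\in\cW(\operatorname{supp}\omega)$ has $\Gamma(w,\lambda)\le30m\gamma<\alpha$.
\end{lemma}

\begin{proof}
Define a deviation $\lambda'$ by rounding each $\lambda_{i,x}(\theta_i^x)$ to a nearest point of $U_{i,x}$. Suppose $\lambda_{i,x}$ falls in a given cell with $\bar\mu$-probability at least $1/B$. Its conditional mean on that event lies both in the cell and in $\Lambda_{i,x}(\lambda)$. On such a cell, the rounding error is at most $\gamma+3\gamma+\gamma=5\gamma$. Hence all rounding errors are at most $5\gamma$, except on a set of tables of $\bar\mu$-probability at most $mAG/B=\gamma/B_0$.

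Call a table bad if it lies in this set or violates (b). Apply Lemma~\ref{lem:tree} to $\lambda'$ with $\varrho=\gamma/A$. This gives $W\le B_0\bar\mu$, so bad tables have $W$-probability at most $2\gamma$. Consider the scheme
\[
w(\ba,\theta)\ \propto\ \omega(\ba)\,W(\theta)\,\pi^{\lambda'(\theta)}(\ba).
\]
By (a), its normalizing constant is at least $1/2$. The sum
\[
\sum_{\ba}\omega(\ba)\,\pi^{\lambda'(\theta)}(\ba)\,g(\lambda(\theta),\ba,\theta)
\]
is at most $m\gamma+2\cdot5m\gamma$ for good tables and at most $2m$ for bad ones. Thus $\Gamma(w,\lambda)\le2(11m\gamma+4m\gamma)=30m\gamma$.
\end{proof}

\subsection{A dichotomy for stationary distributions}

\begin{lemma}[Diffuse or localized]\label{lem:dichotomy}
Let $C$ be a box, and suppose $M^0\in C$ and $\bc\in\cA$ satisfy $\pi^{M^0}(\bc)>e^{-L}$. Write $q_i(M)=1-\pi_i^M(c_i)$ and $q_i^*=\max_{M\in C}q_i(M)$. Then either $\sum_iq_i^*\le4L$, or some diffuse $M\in C$ has $\sum_iq_i(M)\le2L$.
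\end{lemma}

\begin{proof}
Let $q_i^0=q_i(M^0)$. Since $\prod_i(1-q_i^0)>e^{-L}$, we have $\sum_iq_i^0\le L$. So at most $2L$ players lie outside $I=\{i:q_i^0\le\frac12\}$.

Suppose $\sum_iq_i^*>4L$. Then $\sum_{i\in I}q_i^*>2L$, and hence $\sum_{i\in I}\min\{q_i^*,\frac12\}>L$. Each $q_i$ is a continuous function of $M_i$ alone, and $C$ is a product of convex sets. By the intermediate value theorem, we can choose the matrices of the players in $I$ so that $q_i(M)\le\frac12$ for $i\in I$ and $\sum_{i\in I}q_i(M)=L$. Keep $M_i=M_i^0$ for the other players. Then $\sum_iq_i(M)\le2L$. For $i\in I$, the action $c_i$ is a mode of $\pi_i^M$, so
\[
\max_{\ba}\pi^M(\ba)\le\prod_{i\in I}(1-q_i(M))\le e^{-L}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:onestep}}

Put $\eta=\gamma/(4A)$. In a given round, call $\lambda$ \emph{close} if $\|\psi(\lambda)-\psi(\lambda^0)\|_\infty\le\eta$. The round \emph{succeeds} if no close deviation survives it.

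\begin{lemma}[One round]\label{lem:round}
Given the past, each round succeeds with probability at least $1/2$.
\end{lemma}

\begin{proof}
We first find, for each close $\lambda$, a box that contains $C^0$ and fits $\lambda$.

In variant \textsc{Range}, $C^0$ itself has this property. The $\ell_1$ Hausdorff distance between compact convex sets is the largest difference of their support functions in a direction $2u-\mathbf 1$ with $u\in[0,1]^{\cA_i}$. On the simplex, $\langle2u-\mathbf 1,z\rangle=2\langle u,z\rangle-1$. Rounding $u$ to the grid shows that $\Lambda_{i,x}(\lambda)$ and $\Lambda_{i,x}(\lambda^0)$ are within $2(\eta+1/k)\le\gamma$ of each other. The map $\sm$ moves points by at most $2\gamma$.

In variant \textsc{Mean}, $\bar\lambda^0_{i,x}$ is within $\gamma$ of $\bar\lambda_{i,x}\in\Lambda_{i,x}(\lambda)$. So the box
\[
C^\lambda=\prod_{i,x}\sm\big(\operatorname{conv}(\Lambda_{i,x}(\lambda)\cup\{\bar\lambda^0_{i,x}\})\big)
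\]
contains $C^0$ and fits $\lambda$. We now treat the three branches of the algorithm.

\emph{Line~\ref{line:diffuse}.} Let $\hat\pi$ be the empirical distribution of the samples. Two samples coincide with probability at most $n_0^2e^{-L}/2=1/8$. By Chebyshev's inequality, $\sum_{\ba}\hat\pi(\ba)\bar g(M,\ba)>m\gamma$ with probability at most $1/(n_0\gamma^2)\le1/4$. Neither event depends on $\lambda$. Outside them, Lemma~\ref{lem:steer} gives, for every close $\lambda$, a scheme in $\cW(K)$ with gain at most $7m\gamma+2J/n_0<\alpha$.

\emph{Line~\ref{line:range}.} No element of $C^0$ is diffuse. Take any $M^0\in C^0$ and a mode $\bc$ of $\pi^{M^0}$. Lemma~\ref{lem:dichotomy} gives $\sum_iq_i^*\le4L$. Therefore
\[
\prod_i\sum_y\max_{M\in C^0}\pi_i^M(y)\le\prod_i(1+Aq_i^*)\le e^{4AL}=D,
\]
and so $\pi^M\le D\nu$ for all $M\in C^0$.

Let $\omega(\ba)$ be the number of times $\ba$ was sampled, divided by $n_1\nu(\ba)$. We check the hypotheses of Lemma~\ref{lem:reweight} for $C^0$. For fixed $M$, the sum in (a) is an average of $n_1$ independent variables in $[0,D]$ with mean one. By Hoeffding's inequality and a union bound over the net, (a) fails with probability at most
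\[
2G^{mA}e^{-n_1/(2D^2)}\le1/3.
\]
For fixed $(M,\theta)$, the sum in (b) is an average of independent variables in $[-mD,mD]$, with mean zero by \eqref{eq:zero}. It exceeds $m\gamma$ with probability at most $e^{-n_1\gamma^2/(2D^2)}$. Take a union bound over the net, average over $\theta\sim\bar\mu$, and apply Markov's inequality. This shows that (b) fails with probability at most
\[
(B_0/\gamma)\,G^{mA}e^{-n_1\gamma^2/(2D^2)}\le1/6.
\]
Conditions (a) and (b) do not depend on $\lambda$. When both hold, Lemma~\ref{lem:reweight} eliminates every close deviation.

\emph{Line~\ref{line:mean}.} Let $K'$ be the added ball and $\bc$ its center. Suppose $\sum_iq_i(M)\le4L$. Under $\pi^M$, the distance to $\bc$ is a sum of independent Bernoulli variables with total mean at most $4L$. The exponential Markov inequality gives
\begin{equation}\label{eq:tail}
\pi^M(\cA\setminus K')\le e^{-8L+4(e-1)L}\le e^{-L}\le\gamma.
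\end{equation}
Fix a close $\lambda$ and apply Lemma~\ref{lem:dichotomy} to $C^\lambda$.

In the first alternative, \eqref{eq:tail} holds for all $M\in C^\lambda$. Together with \eqref{eq:zero}, it shows that the indicator $\omega$ of $K'$ satisfies (a) and (b). Lemma~\ref{lem:reweight} then eliminates $\lambda$.

In the second alternative, some diffuse $M\in C^\lambda$ satisfies \eqref{eq:tail}. Let $\hat\pi=\pi^M(\cdot\,|\,K')$. Then $\max\hat\pi\le2e^{-L}$ and $\sum_{\ba}\hat\pi(\ba)\bar g(M,\ba)\le2m\gamma$. Lemma~\ref{lem:steer} gives a scheme in $\cW(K')$ with gain at most $8m\gamma+4Je^{-L}<\alpha$.
\end{proof}

It remains to count the rounds. Each coordinate of $\psi$ is a continuous convex function of $\lambda$ with values in $[0,1]$. In variant \textsc{Range}, this holds because the set of densities $f$ does not depend on $\lambda$. Let $\Psi=\|\psi\|_2^2$, and let $\lambda$ survive at the start of a round. Then $(\lambda+\lambda^0)/2$ also survives, so
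\[
\Psi(\lambda^0)\le\Big\|\frac{\psi(\lambda)+\psi(\lambda^0)}2\Big\|_2^2
=\frac{\Psi(\lambda)+\Psi(\lambda^0)}2-\frac14\|\psi(\lambda)-\psi(\lambda^0)\|_2^2.
\]
If $\lambda$ is not close, it follows that $\Psi(\lambda)\ge\Psi(\lambda^0)+\eta^2/2$. Thus a successful round either empties $\cD(K)$ or raises $\min_{\cD(K)}\Psi$ by at least $\eta^2/2$. This minimum never decreases and is at most the dimension $d$ of $\psi$. There are therefore at most $2d/\eta^2+1$ successful rounds. By Lemma~\ref{lem:round} and a Chernoff bound, the algorithm stops within $O(d/\eta^2+\log(1/\delta))$ rounds with probability at least $1-\delta$.

In variant \textsc{Range}, $d\le mA(k+1)^A$, and a round adds at most $\max\{n_0,n_1\}$ joint actions. Both quantities are $(mA/\alpha)^{O(A)}$. In variant \textsc{Mean}, $d\le mA^2$, and a round adds at most $\max\{n_0,(mA)^{8L}\}$ joint actions. Each added joint action costs at most $mA$ queries, which gives the stated bound. At termination, $\max_\lambda\min_{w\in\cW(K)}\Gamma(w,\lambda)\le\alpha$. The returned scheme is $\alpha$-stable by the minimax theorem.\qed

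\subsection{Exploration and proof of Theorem~\ref{thm:main}}\label{app:explore}

\begin{lemma}[From queries to episodes]\label{lem:explore}
Suppose a randomized planner has the following guarantee on every game with $S+1$ states and the given horizon and action sets. With probability at least $1-p/(3SH)$, it makes at most $n_q$ queries, including at least one at each $(h,s)$, and returns an $(\eps/2)$-NFCE confined to its queries. Then, with probability at least $1-p$, an $\eps$-NFCE of an $S$-state game can be learned from $O(n_qS^5H^9\iota/\eps^3)$ episodes, where $\iota=\log(3SHn_q/p)$. The learner makes at most $SH$ calls to the planner and uses $\poly(n_q,m,S,H,1/\eps,\iota)$ further operations.
\end{lemma}

\begin{proof}
Put $\zeta=\eps/(12SH^2)$. The learner maintains a set $\cZ$ of pairs $(h,s)$. With each pair it stores a joint policy that reaches that pair with probability at least $\zeta$. Initially $\cZ=\{(1,s_1)\}$.

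\emph{Phases.} In each phase, the planner is run on an empirical game with an extra absorbing state of reward zero. At pairs outside $\cZ$, the rewards are zero and the game moves to the absorbing state. At a pair in $\cZ$, the rewards are the true ones, and each transition vector is the empirical distribution of $n=\Theta(H^2(S+\iota)/\zeta^2)$ fresh samples. We collect these samples only when a triple is first queried, by repeatedly playing the stored policy and then the queried action. This has the same law as drawing the whole empirical game in advance, so the planner's guarantee applies.

Let $\cQ$ be the set of queried triples. For each $(h,s)\in([H]\times\cS)\setminus\cZ$, use dynamic programming to maximize the probability of reaching $(h,s)$ in the empirical game with triples from $\cQ$. If some maximum is at least $2\zeta$, add that pair and its policy to $\cZ$ and start a new phase. Otherwise output the planner's mediator, restricted to histories of the true game. There are at most $SH$ phases.

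\emph{Estimation.} As long as the stored policies have the claimed property, a Chernoff bound shows that a query takes $O(n/\zeta)$ episodes. Hoeffding's inequality, with a union bound over subsets of $\cS$, shows that its transition vector is accurate to $\zeta/H$ in total variation. With suitable constants, each statement fails with probability at most $p/(3SHn_q)$. We assume from now on that both hold for every query, and that every call to the planner succeeds. The total failure probability is at most $p$.

\emph{Correctness.} Consider any joint policy that uses only triples in $\cQ$. Its trajectories in the true and empirical games can be coupled so that, except with probability $\zeta$, they agree up to and including the first pair outside $\cZ$, or throughout if there is none. Hence a newly stored policy reaches its pair with true probability at least $2\zeta-\zeta=\zeta$, as claimed.

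In the last phase, any such policy leaves $\cZ$ in the empirical game with probability at most $2SH\zeta$. Its values in the two games therefore differ by at most $H(\zeta+2SH\zeta)\le\eps/4$. By confinement, this applies to every recommended profile and to every unilateral deviation from one. The gap in the true game is thus at most $\eps/2+2\cdot\eps/4=\eps$.

The total number of episodes is $O(SH\,n_q\,n/\zeta)=O(n_qS^5H^9\iota/\eps^3)$.
\end{proof}

To prove Theorem~\ref{thm:main}, take the planner that runs Algorithm~\ref{alg:scheme} at each $(h,s)$, backward in $h$, with $\alpha=\eps/(2H^2)$. By Lemma~\ref{lem:compose}, the mediators from step $h+1$ are confined to the triples already queried. Their functions $V^\dagger_{h+1,i}$ are therefore known, and one query at $(h,s,\bb)$ determines the values \eqref{eq:values} at $\bb$. The same lemma bounds the final gap by $H^2\alpha=\eps/2$. Theorem~\ref{thm:onestep}, with $\delta=p/(3S(S+1)H^2)$, gives
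\[
n_q\le S\,(mAH/\eps)^{O(\min\{A,\,\log(mAH/\eps)\})}\log(2S/p).
\]
Lemma~\ref{lem:explore} completes the proof.\qed

\section{Proofs for Section~\ref{sec:many}}\label{app:many}

We construct an efficient planner for Lemma~\ref{lem:explore}. Let $\alpha=\eps/(2H^2)$, $\tau=\alpha/8$ and $T=\lceil c'\alpha^{-2}A\log(mA)\rceil$, where $c'$ is a large absolute constant.

Fix $(h,s)$, and suppose the mediators from step $h+1$ have been constructed. Let $V_{h+1,i}(s')$ be player $i$'s expected return under $\mu_{h+1,s'}$, and put
\[
Q_i(\bb)=\frac1H\Big(r_{h,i}(s,\bb)+\sum_{s'}\PP_h(s'|s,\bb)V_{h+1,i}(s')\Big)\in[0,1].
\]

\paragraph{Finding the list}
We seek \emph{distinct} joint actions $\ba^1,\dots,\ba^T$ such that, for every $i$ and $\phi:\cA_i\to\cA_i$,
\begin{equation}\label{eq:list}
\frac1T\sum_t\big[Q_i(\phi(a_i^t),\ba^t_{-i})-Q_i(\ba^t)\big]\le\frac\alpha2.
\end{equation}
\citet{blum2007} give a polynomial-time full-information algorithm with swap regret $O(\sqrt{TA\log A})$ on every sequence of payoff vectors in $[0,1]^A$. Run one copy for each player. In round $t$, draw the actions $a_i^t$ independently across players, from the algorithm's distribution with probability $1-\tau$ and uniformly otherwise. Query $N(\ba^t)$ and feed $Q_i(\cdot,\ba^t_{-i})$ to player $i$.

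Apply Azuma's inequality with a union bound over the at most $mA^A$ pairs $(i,\phi)$. With probability at least $3/4$, the left side of \eqref{eq:list} is at most $2\tau+O(\sqrt{A\log(mA)/T})\le\alpha/2$ for all of them.

Given the past, each joint action has probability at most $(1-\tau/2)^m$. So a repetition occurs with probability at most $T^2e^{-\tau m/2}$. This is at most $1/4$ once $m$ exceeds a large constant times $\alpha^{-1}\log(A/\alpha)$, which the hypothesis of Theorem~\ref{thm:many} ensures. Both required properties can be checked from the queries, so we repeat the procedure until they hold. Each attempt succeeds with probability at least $1/2$.

\paragraph{The mediator}
Let $w$ draw $\ba$ uniformly from the list and, independently, $\theta\sim\bar\mu$. This is a scheme. The induced mediator has returns $V_{h,i}(s)=\frac HT\sum_tQ_i(\ba^t)$, and it is confined to the queries by Lemma~\ref{lem:compose}.

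Let $\Delta=\max_{s'}\Gap(\mu_{h+1,s'})$ and $\bar v_i(\bb)=\E_{\bar\mu}v_i(\bb;\theta)$, with $v_i$ as in \eqref{eq:values}. Then $\bar v_i\le Q_i+\Delta/H$. Fix $i$. For $x\in\cA_i$, put
\[
I_x=\{t:a_i^t=x\},\qquad F_x=\frac1T\sum_{t\in I_x}\big[v_i(\ba^t;\theta)-\bar v_i(\ba^t)\big].
\]
The $\ba^t$ are distinct, so the summands are independent. Hence $\sum_x\E|F_x|\le\sum_x\sqrt{|I_x|}/T\le\sqrt{A/T}\le\alpha/2$.

For $y\ne x$, the slice $\theta_i^y$ is independent of $\theta_i^x$. Thus, for any $y$ chosen as a function of $\theta_i^x$,
\[
\E\Big[\frac1T\sum_{t\in I_x}v_i((y,\ba_{-i}^t);\theta)\,\Big|\,\theta_i^x\Big]
\le\max_{y'}\frac1T\sum_{t\in I_x}\bar v_i(y',\ba^t_{-i})+|F_x|.
\]
Take expectations, sum over $x$, and use \eqref{eq:br} and \eqref{eq:list}. This gives
\[
\E\,V^\dagger_{h,i}(s,\sigma_i)\le V_{h,i}(s)+H\alpha+\Delta.
\]
By induction, the gap from $(1,s_1)$ is at most $H^2\alpha=\eps/2$.

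The planner stores only the lists and the numbers $V_{h,i}(s)$. With probability at least $1-p/(3SH)$, it makes $O(SH\,T\,mA\log(2SH/p))$ queries and runs in polynomial time. Lemma~\ref{lem:explore} now proves Theorem~\ref{thm:many}.\qed

\end{document}
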